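# ON-LINE PARAMETRIC MINIMUM CUTS WITH MANY PARAMETERS IN ALMOST-LINEAR TOTAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network whose source capacities increase, and whose sink capacities decrease, linearly with any number of parameters. The parameters are raised one at a time, on-line. For polynomially bounded integer data, we give a deterministic algorithm that maintains an exact minimum cut and the maximum flow value through $l$ such steps in $m^{1+o(1)}+O(l)$ total time, where $m$ is the size of the description of the network. A single step may alter a constant fraction of the capacities. The result extends to monotone changes in sums of submodular functions of bounded arity. We also classify the finite sets of local update patterns for such sums. If all the patterns are monotone in the same direction, $q$ updates take $(m+q)m^{o(1)}$ time. Otherwise no bound $O((m+q)^{2-\epsilon})$ is possible unless the orthogonal vectors conjecture fails.

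**Keywords:** Dynamic algorithms, minimum cut, on-line algorithms, parametric flow, submodular functions.

## 1. Introduction

Many computations call for a sequence of minimum cuts in one network, with the capacities for each problem chosen after the preceding one has been solved. Gallo, Grigoriadis and Tarjan [9] asked when such a sequence costs little more than one of its members. They showed that if source capacities only rise and sink capacities only fall, the preflow algorithm solves $O(n)$ successive problems on an $n$-vertex, $m$-arc network in $O(nm\log(n^2/m))$ time, its bound for a single problem. Their method has been extended to wider classes of monotone changes [10, 16].

With polynomially bounded integer capacities, a single maximum flow now takes almost-linear time [6], and even near-linear expected time [19]. If the whole sequence is known in advance, bisection and contraction transfer these bounds to the parametric problem. For on-line sequences with general capacities, the published methods known to us still take time of order $nm$, or one flow computation per step. An $O(m\sqrt n)$ bound is known for the related problem of on-line bipartite matching [4]. The decremental algorithm of van den Brand et al. [5] finds, in almost-linear time, the first moment at which the supplies can no longer be routed. It must read every capacity change, however, and must be restarted whenever the cut moves. With several parameters one cannot in general tabulate the answers beforehand, since the cuts no longer form a single chain; see [1].

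We show that the on-line sequence can again be solved for almost the price of one problem. Assume that the data are polynomially bounded integers. Source capacities may be nondecreasing, and sink capacities nonincreasing, linear functions of any number of parameters. Let $m$ count the arcs and the nonzero coefficients. Our algorithm processes $l$ parameter increases, mixed with $q$ monotone changes to individual capacities, in

$$(m+q)\,m^{o(1)}+O(l)$$

time. It is deterministic, and after every request it holds the exact maximum flow value and the smallest and largest minimum cuts. It does not maintain the flow itself. The parameter increases may cause $\Theta(ml)$ capacity changes, most of which the algorithm never examines. The same bound holds for sums of submodular functions of bounded arity, a class that cannot in general be represented by networks [21].

Our main tool is the minimum-ratio cut data structure of [5]. From that paper we also take two ideas: a dual potential function does not grow when constraints tighten, and large potential differences reveal tight cuts. Like Li [13] and Li and Wice [14], we use a fixed energy function and no outer interior point loop. The approximation of a small submodular function by a graph follows Axiotis et al. [2]. Amortization against decreasing slack appears in the work of Bernstein, Holm and Rotenberg [3] on matchings.

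We add two mechanisms. First, each term of the objective ignores its parameter until the accumulated change uses up a fixed fraction of its slack. Catching up then lowers the potential by a constant, so this happens $O(m\log m)$ times in all. Second, a nearly tight set can be contracted at a cost in potential that is proportional to its own size, up to a logarithm. Thus one potential function pays for the whole chain of cuts.

Section 2 defines the problem and develops the tools. Section 3 presents and analyzes the algorithm. Section 4 shows that, under the orthogonal vectors conjecture, monotonicity is exactly what makes a set of local update patterns tractable. Section 5 gives applications, and Section 6 lists open questions.

## 2. Parametric sums and their barriers

### 2.1. Terminology

A set function $f$ is *submodular* if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'$. It is *nondecreasing* if $S\subseteq S'$ implies $f(S)\le f(S')$. We write $1_S$ for the incidence vector of $S$, $x(S)$ for $\sum_{v\in S}x(v)$, and $[P]$ for the truth value of $P$.

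Fix a constant $k$. A *parametric sum* on an $n$-element vertex set $V$ is a function

$$F(X)=\sum_{i=1}^m f_i(X\cap V_i),\qquad f_i=a_i-\lambda_{j(i)}h_i .$$

Here $|V_i|\le k$, the functions $a_i$ and $h_i$ are given by tables, and $\lambda_1,\dots,\lambda_p$ are parameters, initially zero. We call the $f_i$ *terms*, and we suppose $n,p\le m$. Requests of two kinds arrive on-line.

> *Raise.* Increase one parameter to a specified value.
>
> *Replace.* Give one term new data $a_i,h_i,j(i)$ on the same set $V_i$. At the current parameter values, the old $f_i$ minus the new $f_i$ must be nondecreasing.

We make three assumptions.

i. Every $h_i$ is nondecreasing.

ii. Every $f_i$ is submodular initially and after each request.

iii. All table entries and parameter values are integers of absolute value at most $U=m^{O(1)}$.

Running times refer to a random-access machine with $O(\log m)$-bit words.

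In a network with vertex set $V\cup\{s,t\}$, the cut with source side $X\cup\{s\}$ has capacity

$$\sum_v c(s,v)[v\notin X]+\sum_v c(v,t)[v\in X]+\sum_{(v,v')}c(v,v')[v\in X,\ v'\notin X].$$

Suppose the source capacities are linear and nondecreasing in the parameters, the sink capacities are linear and nonincreasing, and the others are constant. Taking one term for each arc and one for each nonzero coefficient gives a parametric sum with $k=2$. Increasing one source capacity, or decreasing one sink capacity, is a *replace* request.

The nesting property is due to Topkis [17].

**Lemma 2.1.** Let $F$ and $F'$ be submodular, with $F-F'$ nondecreasing. If $X$ minimizes $F$ and $X'$ minimizes $F'$, then $X\cap X'$ minimizes $F$ and $X\cup X'$ minimizes $F'$.

*Proof.* We have

$$0\le F'(X\cup X')-F'(X')\le F'(X)-F'(X\cap X')\le F(X)-F(X\cap X')\le0 .\qquad\square$$

Hence $F$ has a smallest and a largest minimizer, and a request can only enlarge them. To *maintain* a minimizer is to list, after each request, the vertices that have joined it.

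### 2.2. The minimum-ratio cut structure

Let $H$ be a connected undirected multigraph with $O(m)$ edges and positive edge weights $r$. Let $b$ be a vector on its vertices with sum zero. Write $r(\partial C)$ for the weight of the edges with exactly one end in $C$. Let $\rho^*\le0$ be the minimum of $b(C)/r(\partial C)$ over all cuts. The following result is Theorem 5.4 of [5], in the form given in Definition 12 and Theorem 13 of [14].

**Theorem 2.2** [5]. Suppose the weights lie in $[1/B,B]$ and $|b(v)|\le B$, where $B=m^{O(1)}$. Let $\Delta>0$. For some $\alpha=m^{o(1)}$, $\alpha\ge1$, there is a deterministic data structure that stores a vertex vector $\pi$, with given initial value, and has the following properties.

(a) It supports inserting an edge, deleting an edge, moving a given amount of $b$ from one vertex to another, and reading an entry of $\pi$.

(b) It exhibits numbers $g\le0$ and $u>0$ such that $g/u\le\rho^*/\alpha$ and, for some implicit set $C$, $b(C)=g$ and $r(\partial C)\le u$.

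(c) For $0<\eta\le1/u$, the operation *toggle*$(\eta)$ adds $\eta1_C$ to $\pi$ and reports a set of edges. This set includes every edge $\{v,v'\}$ for which $r_{vv'}(\pi(v)-\pi(v'))$ has changed by at least $\Delta$ since the edge was inserted or last reported.

(d) Initialization takes $m^{1+o(1)}$ time, and each operation takes $m^{o(1)}$ amortized time apart from the reports. A sequence of $z$ toggles reports at most $zm^{o(1)}/\Delta$ edges.

### 2.3. A barrier for one term

Let $A$ be a nonempty set of at most $k$ vertices, and let $t$ be an additional vertex. In this subsection, sums over $S$ range over the nonempty subsets of $A$. There are fewer than $K=2^k$ of them.

A *slack function* on $A$ is a submodular function $\sigma$ that vanishes on $\emptyset$ and is positive elsewhere. Its *graph* is the complete graph on $A\cup\{t\}$ with weights

$$r_{vv'}=\min\{\sigma(S):\ S\subseteq A \text{ contains exactly one of } v,v'\}.$$

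This graph has at most $k^2$ edges.

**Lemma 2.3.** For every $D\subseteq A$:

(a) $r(\partial D)\le k^2\sigma(D)$.

(b) There are real numbers $\omega_S$ with $1_D=\sum_S\omega_S1_S$ and $\sum_S|\omega_S|\sigma(S)\le3k^2r(\partial D)$.

*Proof.* Each edge of $\partial D$ has weight at most $\sigma(D)$, which gives (a).

For (b), let $\rho=r(\partial D)$, and call $S$ *light* if $\sigma(S)\le\rho$. Each $v\in D$ is separated by a light set from each vertex of $(A-D)\cup\{t\}$. In particular, $v$ lies in a light set.

Let $P$ be the intersection of the light sets containing $v$, and let $Q$ be the union of the other light sets. Each of $P$ and $Q$ can be formed from at most $k$ light sets. Since $\sigma$ is submodular and nonnegative, its value on a union or an intersection is at most the sum of its values on the constituents. Thus $\sigma(P)\le k\rho$ and $\sigma(P\cap Q)\le2k\rho$.

The set $P-Q$ consists of the vertices that no light set separates from $v$, so it lies in $D$. At most $k$ such classes partition $D$. Write the incidence vector of each as $1_P-1_{P\cap Q}$ and add. □

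Now let $\phi$ be submodular on $A$ with $\phi(\emptyset)=0$. For a positive vector $y$ on $A$, define

$$\psi(y)=\min\Big\{\sum_S\big(w_S\phi(S)-\ln w_S\big):\ w>0,\ \sum_Sw_S1_S=y\Big\}.\tag{2.1}$$

The feasible set is nonempty and bounded. The objective is strictly convex and tends to infinity at the boundary. Hence there is a unique minimizer $w$. The Lagrange multipliers form a vector $x$ on $A$ with

$$\sigma(S):=\phi(S)-x(S)=1/w_S .$$

Thus $\sigma$ is a slack function, and

$$\sigma(S)\ge1/y_v\quad\text{for }v\in S.\tag{2.2}$$

The vector $x$ is a subgradient of the convex function $\psi$ at $y$. So if $x'$ is the multiplier at $y'$, then

$$\psi(y')-\psi(y)\le x'\cdot(y'-y).\tag{2.3}$$

**Lemma 2.4.** Let $\sigma$ be the slack function at $y$, with graph weights $r$. Let $d$ satisfy $d_t=0$ and $r_{vv'}|d_v-d_{v'}|\le\delta\le1/(6k^4)$ on every edge. Then $y+d$ is positive on $A$, and its slack function $\sigma'$ satisfies $|\sigma'(S)-\sigma(S)|\le6k^4\delta\,\sigma(S)$ for all $S$.

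*Proof.* Decompose the positive and negative parts of $d$ into level sets, and apply Lemma 2.3(b) to each. This gives $d=\sum_S\omega_S1_S$ with

$$\sum_S|\omega_S|\sigma(S)\le3k^2\sum_{\{v,v'\}}r_{vv'}|d_v-d_{v'}|\le3k^4\delta\le\tfrac12 .$$

Therefore $w+\omega>0$, and so $y+d>0$.

Let $w',x'$ belong to $y+d$. Since $\sigma(S)-\sigma'(S)=(x'-x)(S)$, we have

$$\sum_S\frac{(\sigma(S)-\sigma'(S))^2}{\sigma(S)\sigma'(S)}=\sum_S(w'_S-w_S)\,(x'-x)(S)=d\cdot(x'-x)=\sum_S\omega_S\big(\sigma(S)-\sigma'(S)\big).$$

Let $\beta=\max_S|\sigma'(S)/\sigma(S)-1|$. The left side is at least $\beta^2/(1+\beta)$, and the right side is at most $3k^4\delta\beta$. Hence $\beta\le6k^4\delta$. □

## 3. The on-line algorithm

### 3.1. Working functions and the potential

We first make the minimizer unique. Multiply all terms, including later replacements, by $n+1$. Then any two values of a term differ by at most $W_0=4(n+1)U^2$. Let $M=m(W_0+1)+2$. Give each vertex $v$ its *own term* $(M-1-\lambda_0)[v\in X]$, where $\lambda_0$ is a new parameter.

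The algorithm starts with $\lambda_0=0$ and immediately raises it to $M$. From then on the objective is $n+1$ times the original one, minus $|X|$. Its unique minimizer is the largest minimizer of the original objective. A second copy of the algorithm, with $M+1$ in place of $M-1$, gives the smallest one. In Sections 3.1–3.3, $F$ is the modified objective and $X^*$ is its current minimizer. From here on, $m$ counts the own terms too.

The algorithm keeps a set $X$, which will always be contained in $X^*$. Let $N=V-X$, $N_i=V_i\cap N$ and $X_i=V_i\cap X$. Term $i$ is *live* if $N_i\ne\emptyset$. Sums over $i$ below range over the live terms.

Each live term has a *lagging value* $\mu_i\le\lambda_{j(i)}$ and an *allowance* $e_i\ge0$. Its *working function* on $N_i$ is defined by $\phi_i(\emptyset)=0$ and

$$\phi_i(S)=(a_i-\mu_ih_i)(S\cup X_i)-(a_i-\mu_ih_i)(X_i)+e_i\qquad(S\ne\emptyset).$$

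The value $\mu_i$ will always lie between two parameter values at which the term is submodular. Also $e_i[S\ne\emptyset]$ is submodular. Hence $\phi_i$ is submodular. Increasing $\mu_i$ decreases $\phi_i(S)$ at the rate

$$h_i'(S)=h_i(S\cup X_i)-h_i(X_i)\ge0 .$$

For $Z\subseteq N$, let $\Phi(Z)=\sum_i\phi_i(Z\cap N_i)$, and let $\mathrm{vol}(Z)$ be the number of terms that meet $Z$.

The algorithm also keeps a positive vector $y$ on $N$. Let $\psi_i,w_i,x_i,\sigma_i$ be the objects of Section 2.3 for $\phi_i$ and the restriction of $y$ to $N_i$. The *potential* is $\Psi=\sum_i\psi_i$.

An *allocation* is a family of vectors $\tilde x_i$ on the sets $N_i$ such that $\sum_{i:v\in N_i}\tilde x_i(v)=0$ for each $v\in N$. Its *slacks* are the numbers $\tilde\sigma_i(S)=\phi_i(S)-\tilde x_i(S)$ for $S\neq\emptyset$; we put $\tilde\sigma_i(\emptyset)=0$. In a network, allocations play the part of flows, and slacks the part of residual capacities. Every allocation satisfies

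$$\Phi(Z)=\sum_i\tilde\sigma_i(Z\cap N_i),\tag{3.1}$$

$$\Psi=\sum_i\sum_S\big(w_{iS}\tilde\sigma_i(S)-\ln w_{iS}\big).\tag{3.2}$$

If the $w_i$ are replaced by other feasible solutions of (2.1), the right side of (3.2) becomes an upper bound on $\Psi$.

Let $W$ be the least power of two that is at least $M+2$. We shall have $e_i\le1$, so $|\phi_i(S)|\le W$ throughout. Initially $X=\emptyset$, $\mu_i=e_i=0$, and $y_v=1/W$.

### 3.2. The steps

We use the constants

$$\kappa=\frac1{20k^2\alpha},\qquad\Delta=\frac{\kappa}{120k^6},\qquad T=128Km^5,\qquad\gamma=\frac1{5T}.$$

Each live term stores an approximation $\bar x_i$ to $x_i$, and we put $\bar\sigma_i(S)=\phi_i(S)-\bar x_i(S)$.

The structure of Theorem 2.2 is kept on the vertex set $V\cup\{t\}$. Its graph $H$ is the union of the graphs of the $\bar\sigma_i$; we write $r_i$ for the weights belonging to term $i$. To keep $H$ connected, each vertex of $X$ is joined to $t$ by a unit edge, whose reports are ignored. The vector $b$ equals $\sum_i\bar x_i$ on $N$ and zero on $X$, and $b(t)$ makes the sum zero. We represent $y$ by $y_v=\pi(v)-\pi(t)$.

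The following procedure is applied to every term at the start, and later as needed.

> *Refresh*$(i)$. Read $y$ on $N_i$. Compute $\bar x_i$ so that $|\bar\sigma_i(S)-\sigma_i(S)|\le\Delta\sigma_i(S)$ for all $S$. Delete the term's old edges, insert its new ones, and update $b$. Let $s_i$ be the largest power of two, possibly less than one, such that $s_ih'_i(S)\le\bar\sigma_i(S)/2$ for all $S$. (If $h_i'=0$, let $s_i=\infty$.) Set the term's *alarm* to $\tau_i=\mu_i+s_i$.

For $v\in N$, let $\bar y_v=1/\bar\sigma_i(\{v\})$, where $i$ is the own term of $v$. A live term is *due* if $\lambda_{j(i)}>\tau_i$. During a *replace* request one term is *marked*, and a marked live term is due whenever $\mu_i<\lambda_{j(i)}$.

The *main loop* has three steps.

*Step 1.* (Center.) While $g\le-\kappa u$, perform *toggle*$(\eta)$, where $\eta$ is a power of two in $[\Delta/(2u),\Delta/u]$, and refresh each term that has a reported edge.

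*Step 2.* (Contract.) If $\bar y_v<T$ for all $v\in N$, go to Step 3. Otherwise:

- Define $Z_\nu=\{v\in N:\bar y_v\ge T/8^\nu\}$. Find the least integer $\nu\ge0$ with $\mathrm{vol}(Z_{\nu+1})\le2\,\mathrm{vol}(Z_\nu)$, and let $\theta=T/(4\cdot8^\nu)$.
- Among the sets $L_\xi=\{v\in N:y_v\ge\xi\}$ with $\theta\le\xi\le2\theta$, choose a set $Y$ that minimizes $\sum_i\bar\sigma_i(Y_i)$, where $Y_i=Y\cap N_i$.
- For each term that meets $Y$, set $e_i=2\bar\sigma_i(Y_i)$.
- Add $Y$ to $X$. Remove the terms that are no longer live, refresh the other terms that met $Y$, and go to Step 1.

*Step 3.* (Advance.) If no term is due, stop. Otherwise choose a due term $i$, set $\mu_i=\min\{\tau_i,\lambda_{j(i)}\}$, refresh it, and go to Step 1. The advance is *full* if $\mu_i$ increased by $s_i$.

To process a *raise*, change the parameter and run the main loop.

To process a *replace* that changes a live term from $f$ to $f'$, mark the term and proceed in three stages.

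1. Run the main loop. This brings $\mu_i$ up to $\lambda_{j(i)}$.
2. Describe the term as $f-\lambda(f-f')$, where $\lambda$ is a temporary parameter, and put $\mu_i=0$. Raise $\lambda$ from $0$ to $1$ and run the main loop.
3. Install the new $a_i,h_i,j(i)$ with $\mu_i=\lambda_{j(i)}$. Unmark the term and run the main loop.

The two changes of description leave $\phi_i$ as it was, so only the alarm has to be recomputed. If the term is not live, or ceases to be live, it suffices to record its new data.

### 3.3. Correctness

Lemmas 3.1–3.5 apply to any initial part of a run in which the numbers given to the data structure are within its range. Lemma 3.6 will show that they never leave it.

**Lemma 3.1.** The vector $y$ stays positive. Before and after every toggle, and whenever Step 1 ends, every live term satisfies

$$|\sigma_i(S)-\bar\sigma_i(S)|\le\bar\sigma_i(S)/20,\qquad|x_i(S)-\bar x_i(S)|\le(\kappa/2)\,r_i(\partial S)$$

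for all $S\subseteq N_i$.

*Proof.* Let $\sigma^\circ$ be the exact slack function at the term's last refresh, and let $d$ be the change in $y$ since then. Before a toggle, no edge of the term has been reported since that refresh. So each of its edges has $r_{vv'}|d_v-d_{v'}|<\Delta$. A toggle adds at most $\Delta$ to this quantity, because an edge of $\partial C$ has weight at most $u$.

The weights in the graph of $\sigma^\circ$ are at most $1/(1-\Delta)$ times the stored weights. Thus Lemma 2.4 applies with $\delta=3\Delta$. It gives positivity and, together with the error of the refresh,

$$|\sigma_i-\bar\sigma_i|\le19k^4\Delta\sigma^\circ\le20k^4\Delta\bar\sigma_i=\frac{\kappa}{6k^2}\bar\sigma_i .$$

This implies the first inequality. For the second, apply Lemma 2.3(b) to $\bar\sigma_i$ and use $(x_i-\bar x_i)(S)=\bar\sigma_i(S)-\sigma_i(S)$. □

An own term has $\sigma_i(\{v\})=1/y_v$. Hence $\bar y_v/1.05\le y_v\le\bar y_v/0.95$.

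**Lemma 3.2.** Each toggle decreases $\Psi$ by at least $\kappa\Delta/4$. When Step 1 ends, there is an allocation whose slacks satisfy

$$|\tilde\sigma_i(S)-\bar\sigma_i(S)|\le\bar\sigma_i(S)/20 .\tag{3.3}$$

*Proof.* A toggle adds $\eta d$ to $y$, where $d=1_{C\cap N}$ if $t\notin C$, and $d=-1_{N-C}$ otherwise. In both cases $\sum_i\bar x_i\cdot d=g$. By Lemma 3.1, the multipliers $x_i'$ after the toggle satisfy

$$\sum_ix_i'\cdot d\le g+\kappa u/2\le-\kappa u/2 .\tag{3.4}$$

By (2.3), $\Psi$ falls by at least $\eta\kappa u/2\ge\kappa\Delta/4$.

When Step 1 ends, $\rho^*\ge\alpha g/u>-1/(20k^2)$. Applying this to a set and its complement gives $|b(Z)|\le r(\partial Z)/(20k^2)$ for every $Z$. By the max-flow min-cut theorem [8], $H$ carries a flow that has net outflow $b(v)$ at each $v$ and uses at most the fraction $1/(20k^2)$ of each weight.

Let $\tilde x_i(v)$ be $\bar x_i(v)$ minus the net outflow from $v$ on the edges of term $i$. This is an allocation, and $|\tilde x_i(S)-\bar x_i(S)|\le r_i(\partial S)/(20k^2)$. Lemma 2.3(a) now gives (3.3). □

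We call this allocation the *certificate*. It is used only in the analysis.

Call the state *interior* if some allocation has all its slacks at least $\gamma$. The initial state is interior. Indeed, give each original term the vector with all entries $-(W_0+1)$, and let the own terms make the sums zero; every slack is then at least $1$. Toggles do not affect this property. The next two lemmas show that the other steps preserve it.

**Lemma 3.3.** After an advance the state is interior. An advance does not increase $\Psi$, and a full advance decreases it by at least $1/5$.

*Proof.* In Step 3 all $y_v$ are less than $T/0.95$. By (2.2) and Lemma 3.1, every stored slack is at least $1/(2T)$. The advance lowers $\phi_i(S)$ by at most $\bar\sigma_i(S)/2$. By (3.3), every slack of the certificate remains at least $0.45/(2T)\ge\gamma$.

Now evaluate (2.1) at the old $w_i$. This shows that $\psi_i$ falls by at least $\sum_S c_S/\sigma_i(S)$, where $c_S\ge0$ is the decrease in $\phi_i(S)$. In a full advance, the choice of $s_i$ gives $c_S>\bar\sigma_i(S)/4\ge\sigma_i(S)/5$ for some $S$. □

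**Lemma 3.4.** Suppose Step 2 contracts $Y$ in an interior state with $X\subseteq X^*$. Then:

(a) $Y\ne\emptyset$, $\mathrm{vol}(Z_{\nu+1})\le2\,\mathrm{vol}(Y)$, and the new allowances are at most $1/(4m)$.

(b) $Y\subseteq X^*$.

(c) The new state is interior.

(d) $\Psi$ increases by $O(\mathrm{vol}(Y)\log m)$.

*Proof.* (a) This is a region-growing argument in the manner of [12]. The choice of $\nu$ gives $2^\nu\le\mathrm{vol}(Z_\nu)\le m$, so $T/(4m^3)\le\theta\le T/4$. Since $y$ and $\bar y$ agree to within a factor of two,

$$\emptyset\ne Z_\nu\subseteq L_\xi\subseteq Z_{\nu+1}\qquad(\theta\le\xi\le2\theta).$$

The Lovász extension of a submodular function is convex and positively homogeneous [15]. Since $y=\sum_Sw_{iS}1_S$ on $N_i$, it follows that

$$\int_0^\infty\bar\sigma_i(L_\xi\cap N_i)\,d\xi\le\sum_Sw_{iS}\bar\sigma_i(S)\le2K .$$

Sum over the terms meeting $Z_{\nu+1}$, and average over $\xi\in[\theta,2\theta]$. This gives

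$$\sum_i\bar\sigma_i(Y_i)\le\frac{4K\,\mathrm{vol}(Y)}{\theta}\le\frac1{8m},\tag{3.5}$$

and (a) follows.

(b) Let $\tilde\sigma$ be the slacks of the certificate. By (3.1), (3.3) and (3.5), $\Phi$ is nonnegative and $\Phi(Y)<1$. Put $Y'=Y\cap X^*$. Then

$$F(X^*\cup Y)-F(X^*)\le F(X\cup Y)-F(X\cup Y')\le\Phi(Y)-\Phi(Y')<1 .$$

The first inequality is submodularity. The second holds because $Y'\subseteq Y$, $\mu_i\le\lambda_{j(i)}$, $h_i$ is nondecreasing, and $e_i\ge0$. The left side is an integer, so $X^*\cup Y$ minimizes $F$. By uniqueness, $Y\subseteq X^*$.

(c) Restrict the certificate to $N-Y$. It is still an allocation. For a term that meets $Y$ and a nonempty $S\subseteq N_i-Y$, the new slack is

$$\tilde\sigma_i'(S)=\tilde\sigma_i(S\cup Y_i)-\tilde\sigma_i(Y_i)+e_i,\tag{3.6}$$

where $e_i$ is the new allowance; the old one cancels. Since $e_i\ge\tilde\sigma_i(Y_i)$, the new slack is at least $\tilde\sigma_i(S\cup Y_i)$.

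Thus, for every term, each new slack is at least the old slack of a set containing some $v\in N-Y$. Such a vertex has $y_v<2\theta\le T/2$. By (2.2), Lemma 3.1 and (3.3), that old slack is at least $0.9/y_v\ge\gamma$.

(d) Before the contraction, $\sum_{i,S}w_{iS}\tilde\sigma_i(S)$ has the same value for every allocation. For the certificate this value is at most $2Km$. For an allocation showing that the state is interior, it is at least $\gamma\sum_{i,S} w_{iS}$. Hence $w_{iS}\le2Km/\gamma$.

We bound the new potential by (3.2), using the restricted certificate. Keep $w_i$ for the terms that avoid $Y$. For the others take

$$w'_{iS}=\sum_{R\subseteq Y_i}w_{i,S\cup R}\qquad(\emptyset\ne S\subseteq N_i-Y).$$

These weights are feasible in (2.1), and $\sum_Sw'_{iS}\le\sum_{v\in N_i-Y}y_v\le2k\theta$.

By (3.6) and submodularity, $\tilde\sigma_i'(S)\le\tilde\sigma_i(S\cup R)+e_i$ for every $R\subseteq Y_i$. So the term's contribution to the linear part of (3.2) grows by at most $2k\theta e_i$. By (3.5), the total growth is at most $16kK\,\mathrm{vol}(Y)$.

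In the logarithmic part, $-\ln w'_{iS}\le-\ln w_{iS}$ for the surviving sets. At most $K\,\mathrm{vol}(Y)$ logarithms disappear, and each removal adds at most $\ln(2Km/\gamma)=O(\log m)$. □

**Lemma 3.5.** Whenever the main loop stops, $X=X^*$.

*Proof.* By Lemmas 2.1, 3.3 and 3.4 and induction, we always have $X\subseteq X^*$ and $e_i\le1/(4m)$.

When the loop stops, no term is due. Hence the certificate satisfies

$$(\lambda_{j(i)}-\mu_i)h_i'(S)\le\bar\sigma_i(S)/2\le\tilde\sigma_i(S)$$

for all $i$ and $S$. Take $Z=X^*-X$. By (3.1),

$$F(X^*)-F(X)\ge\sum_i\Big(\tilde\sigma_i(Z\cap N_i)-(\lambda_{j(i)}-\mu_i)h_i'(Z\cap N_i)-e_i\Big)\ge-\tfrac14 .$$

Since $F$ is integer-valued, $X$ is a minimizer. □

### 3.4. Analysis of the running time

**Lemma 3.6.** Over the whole run there are $O(m\log m)$ full advances and $O(\alpha^2m\log m)$ toggles. All entries of $y$, and all exact and stored slacks, lie between $m^{-O(1)}$ and $m^{O(1)}$.

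*Proof.* Taking $w_{iS}=2^{1-|N_i|}/W$ shows that initially $\Psi\le O(m\log m)$. Only contractions increase $\Psi$. A term meets at most $k$ contracted sets, so by Lemma 3.4(d) the total increase is $O(m\log m)$. Since the state is always interior, (3.2) gives

$$\Psi\ge\sum_{i,S}(\gamma w_{iS}-\ln w_{iS})\ge\frac\gamma2\sum_{i,S}w_{iS}-Km\ln\frac2\gamma .\tag{3.7}$$

Thus the total decrease in $\Psi$ is $O(m\log m)$. Lemmas 3.2 and 3.3 give the two counts.

Inequality (3.7) also bounds $w$, and hence $y$, by a polynomial. By (2.2), this bounds the slacks from below.

To bound $y$ from below, suppose that a toggle lowers $y$ on a set $Z$. By (3.4), the new multipliers satisfy $\sum_ix_i'(Z\cap N_i)>0$. Therefore

$$\sum_i\sigma'_i(Z\cap N_i)<\Phi(Z)\le mW .$$

By (2.2), the new $y_v$ exceeds $1/(mW)$ for each $v\in Z$. So $y_v\ge1/(mW)$ at all times.

Finally, each $v\in N_i$ lies in a set $S$ with $w_{iS}\ge y_v/K$, and for this set $x_i(S)\ge-W-KmW$. Every entry of $x_i$ is less than $W$, because singletons have positive slack. Hence $-(k+Km)W\le x_i(v)<W$, which bounds the slacks from above. The stored slacks are within a factor of two of the exact ones. □

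These bounds do not depend on $B$ or on the number of requests. We may therefore fix $B=m^{O(1)}$ in advance, and by induction the data structure is always used within its range.

**Theorem 3.7.** For fixed $k$ and under assumptions (i)–(iii), the minimum value and the smallest and largest minimizers of a parametric sum with $m$ terms can be maintained exactly and deterministically through $l$ *raise* requests and $q$ *replace* requests, given on-line, in total time

$$(m+q)\,m^{o(1)}+O(l).$$

*Proof.* Correctness is Lemma 3.5. We account for the time in four parts.

*Refreshes.* Only a marked term can make an advance that is not full, and it does so at most twice per *replace*. By Lemma 3.6 and Theorem 2.2(d), there are $m^{1+o(1)}$ toggles and reported edges. Contractions cause at most $km$ refreshes. So there are $m^{1+o(1)}+O(q)$ refreshes in all, each with $O(1)$ operations on the data structure.

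A refresh must also approximate $x_i$. This vector maximizes the concave function $x\cdot y+\sum_S\ln(\phi_i(S)-x(S))$ of at most $k$ variables. By Lemma 3.6, the maximizer lies in a box of polynomial size, at inverse polynomial distance from the boundary of the domain. On that box the singleton summands make the function strongly concave, with inverse polynomial modulus. The ellipsoid method [11] therefore finds $\bar x_i$ in polylogarithmic time, on a fixed dyadic grid of inverse polynomial spacing. The steps $\eta$ and $s_i$ that are actually taken are powers of two of size at least $m^{-O(1)}$. Thus $y$, $\mu_i$ and $e_i$ have $O(\log m)$ bits.

*Contractions.* Keep the vertices of $N$ in a search tree ordered by $\bar y$. Step 2 lists $Z_{\nu+1}$ and its incident terms, reads and sorts $y$ on this set, and sweeps through the level sets. By Lemma 3.4(a) this takes $\mathrm{vol}(Y)m^{o(1)}$ time, for a total of $m^{1+o(1)}$.

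*Alarms.* Keep the due terms in a list. Keep each other live term in a heap belonging to its parameter, ordered by alarm. A *raise* inspects the top of one heap and moves the newly due terms to the list. Each removal from a heap is charged to the corresponding insertion. If no term becomes due, the main loop stops in $O(1)$ time.

*The value.* Keep the value of the original objective at $X$ and, for each $j$, the sum of the original $h_i(X_i)$ over all original terms with $j(i)=j$. A request changes these quantities in $O(1)$ time. A vertex joining $X$ changes them in time proportional to the number of terms that contain it. □

### 3.5. Additional observations

Replacing $X$ by $V-X$ preserves submodularity and reverses monotonicity. So Theorem 3.7 also holds when all changes go in the opposite direction and the minimizers shrink.

A *raise* may pass several *breakpoints*, that is, real values of the parameter at which the largest minimizer changes. These too can be found.

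**Corollary 3.8.** Within the bound of Theorem 3.7, one can report every breakpoint passed during every *raise*, as an exact fraction, together with the vertices that join the largest minimizer there.

*Proof.* At a breakpoint the old and new largest minimizers have equal values and different slopes. So the breakpoint is a fraction with denominator at most $D=2mU$, and two breakpoints of the same request differ by at least $1/D^2$. Multiply all $a_i$ and all parameter values by $2D^2$. Each unit interval then contains at most one breakpoint.

Carry out a *raise* of $\lambda_j$ in stages. Each stage goes to $\lfloor\tau\rfloor+1$, where $\tau$ is the least alarm for $\lambda_j$, or to the requested value if that is smaller. Every stage but the last causes a full advance, so there are $O(m\log m)$ extra stages in all.

By Lemma 3.5, the minimizer is unchanged at integer values up to $\tau$. Hence any change during a stage occurs in its last unit interval. The breakpoint is obtained by equating the values of the old and new minimizers. □

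## 4. A classification of update patterns

We now ask which local changes, other than monotone ones, allow a sequence of problems to be solved quickly.

A *pattern* of arity $z$ is an integer-valued function $d$ on the subsets of $\{1,\dots,z\}$. Let $\Gamma$ be a fixed finite set of patterns of arity at most $k$, where $k\ge2$. An instance of the problem $P(\Gamma)$ is a sum of $m$ submodular terms of arity at most $k$, without parameters, followed by $q$ updates. An update adds a positive integer multiple of a pattern in $\Gamma$ to a term of the same arity, under some ordering of the term's vertices. The terms must remain submodular, with polynomially bounded integer values. The minimum value is to be reported after each update.

Patterns of arity one and two describe changes to the capacities of a network. For example, $d(S)=[1\in S,\,2\notin S]$ increases the capacity of an interior arc.

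The *orthogonal vectors problem* asks, for two lists of $L$ vectors in $\{0,1\}^D$, whether some vector of the first list is orthogonal to some vector of the second. The *orthogonal vectors conjecture* asserts that for no $\epsilon>0$ can this be decided in $L^{2-\epsilon}D^{O(1)}$ time; see [20]. The reduction below adapts the one that Dahlgaard [7] used for partially dynamic maximum flow.

**Theorem 4.1.**

(a) If the patterns in $\Gamma$ are all nonincreasing, or all nondecreasing, then $P(\Gamma)$ can be solved on-line in $(m+q)m^{o(1)}$ time.

(b) Otherwise the orthogonal vectors problem reduces in $O(LD)$ time to an instance of $P(\Gamma)$ with $m+q=O(LD)$. Hence, under the conjecture, $P(\Gamma)$ has no $O((m+q)^{2-\epsilon})$-time algorithm for any $\epsilon>0$, even off-line.

*Proof.* In case (a), each update is a *replace* request, after complementation if necessary. Theorem 3.7 applies.

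In case (b), some pattern $d^+$ has a positive marginal value and some pattern $d^-$ has a negative one. The two may be the same. Thus there are positions $i^\pm$, sets $Q^\pm$ not containing them, and positive integers $c^\pm$ such that

$$d^\pm(Q^\pm\cup\{i^\pm\})-d^\pm(Q^\pm)=\pm c^\pm .$$

Let $c=c^+c^-$. Build a network with a vertex for each vector $v$ of the first list and a vertex for each coordinate $j$. Include an arc $(s,v)$ of capacity $c$, and an arc $(v,j)$ of capacity $c$ whenever $v_j=1$. To test a vector $v'$ of the second list, give the arc $(j,t)$ capacity $cLv'_j$. The maximum flow value is then $c$ times the number of vectors $v$ that are not orthogonal to $v'$. So it suffices to switch the sink capacities between $0$ and $cL$, at most $LD$ times in all.

We simulate these switches with $d^+$ and $d^-$. For each coordinate $j$ and each sign, create a term with $j$ in position $i^\pm$ and new vertices in the other positions. Give it the initial function $-G|S|^2$, where

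$$G=2cL^2\max_{\pm,S}|d^\pm(S)| .$$

Its second differences equal $-2G$. It therefore stays submodular when $d^\pm$ is added with any total multiplier up to $cL^2$.

Add unary terms of sufficiently large polynomial weight that force the new vertices in the positions $Q^\pm$ into every minimizer, and force the other new vertices out. With these vertices fixed, the term is a constant plus a multiple of $[j\in X]$. Cancel its initial multiple by a unary term on $j$.

Now adding $Lc^-d^+$ to the first term of $j$ has the effect of raising the capacity of $(j,t)$ by $cL$. Adding $Lc^+d^-$ to the second has the effect of lowering it by $cL$. In each case the objective also changes by a known constant. Each term is updated at most $L$ times, so its total multiplier is at most $cL^2$. Padding with zero terms gives $m=\Theta(LD)$, so that all values are polynomially bounded. □

Thus in case (b), under the conjecture, reusing earlier solutions saves no polynomial factor in the worst case when $q$ is of order $m$. If all the patterns have arity at most two, the hard instances are networks up to an additive constant.

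## 5. Applications

Throughout this section, all data are polynomially bounded integers.

### 5.1. Parametric networks

*Linear capacities in many parameters.* By Section 2.1 and Theorem 3.7, the smallest and largest minimum cuts and the maximum flow value can be maintained through $l$ parameter increases in $m^{1+o(1)}+O(l)$ time. Here $m$ counts the arcs and the nonzero coefficients. Corollary 3.8 supplies every breakpoint along the way.

In the flow sharing model of [9], for example, each parameter may measure the growth of one class of demands, and the classes may overlap. The algorithm then reports the exact point at which each source becomes unable to send more flow to the sink.

*Arbitrary monotone capacities.* In the on-line problem of [9], each of $O(n)$ steps may change every source and sink capacity by an arbitrary amount in the permitted direction. This amounts to $O(n^2)$ *replace* requests. For a network without parallel arcs, all the cuts and flow values are therefore found in $n^{2+o(1)}$ time. This is almost linear in the number of capacities that must be read.

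*Parametric interior arcs.* Suppose also that each interior arc $e$ has a nonnegative capacity that depends linearly on a single parameter. Let $c_{ej}$ be its coefficient of $\lambda_j$, which may have either sign. Let $d_{vj}$ be the coefficient of $\lambda_j$ in $c(s,v)-c(v,t)$. Assume that for all $v$ and $j$,

$$d_{vj}\ \ge\sum_{e\text{ leaves }v}\max\{c_{ej},0\}+\sum_{e\text{ enters }v}\max\{-c_{ej},0\},$$

where the sums are over interior arcs. Conditions of this kind are studied in [10].

For an arc $e=(v,v')$ with $c_{ej}>0$, transfer $c_{ej}$ of the slope $d_{vj}$ to the arc's term. That term then has $h=c_{ej}[v\in X\text{ and }v'\in X]$. If $c_{ej}<0$, transfer $|c_{ej}|$ from $d_{v'j}$, which gives $h=|c_{ej}|[v\in X\text{ or }v'\in X]$. Both functions are nondecreasing, and the remaining slopes at the vertices are nonnegative. So Theorem 3.7 applies, with the same bound.

### 5.2. Equilibria of selection games

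The following problem is given all at once, but its natural solution generates an on-line sequence.

A set $V$ of activities is partitioned among players. Each player selects a subset of his own activities so as to minimize his cost, which is a sum of terms on those activities. Terms can express set-up costs, prerequisites, and rewards for completing groups of activities.

The players interact through aggregates

$$\lambda_j(X)=\sum_{v\in X}\beta_{jv},\qquad\beta_{jv}\ge0,$$

where $X$ is the set of all selected activities. These aggregates are the parameters. An aggregate that occurs in a player's cost does not involve his own activities. We assume that the terms have bounded arity, have nondecreasing $h_i$, and are submodular for $0\le\lambda_j\le\lambda_j(V)$.

This is a submodular game in the sense of Topkis [18]. His best-response iteration finds the least pure Nash equilibrium, but it may take a number of rounds proportional to $n$.

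**Theorem 5.1.** In such a game with $m$ terms and $z$ nonzero coefficients $\beta_{jv}$, the least pure Nash equilibrium can be computed deterministically in $m^{1+o(1)}+O(z)$ time.

*Proof.* Let $F$ be the sum of the players' costs. For fixed parameters it separates over the players. So $X$ is an equilibrium exactly when it minimizes $F$ at the parameter vector $\lambda(X)$.

Maintain the smallest minimizer $X$, starting from $\lambda=0$. When a vertex $v$ joins $X$, queue a request to raise $\lambda_j$ by $\beta_{jv}$ for each nonzero coefficient. There are at most $z$ requests. When the queue is empty, $\lambda=\lambda(X)$, so $X$ is an equilibrium.

Let $E$ be any equilibrium. As long as $X\subseteq E$, every request leaves $\lambda\le\lambda(E)$. By Lemma 2.1, the next smallest minimizer is then also contained in $E$. By induction, the final $X$ lies in $E$. □

Complementation gives the greatest equilibrium in the same time.

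## 6. Remarks

For polynomially bounded integer data, a monotone on-line sequence of minimum cut problems costs only a subpolynomial factor more than reading its description. This holds for any number of parameters. Under the orthogonal vectors conjecture, no other finite set of local update patterns has this property.

Three questions remain open.

1. The algorithm of [9] accepts arbitrary real capacities, whereas our potential argument and our rounding use bounded integers. We do not know a comparable on-line bound for real data.
2. Our overhead is $m^{o(1)}$, not a constant. It comes entirely from Theorem 2.2. A version of that theorem with polylogarithmic bounds would make the algorithm near-linear, matching [19] up to logarithmic factors.
3. We maintain cuts and values only. It would be useful to maintain an implicit maximum flow as well, with fast access to its value on any arc.
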